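# Minimizing Margin of Victory in Fair Districting Is Easy for Two Alternatives and NP-Hard to Approximate for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In Fair Districting, $n$ voters must be assigned to districts, subject to mobility and size constraints, so that the largest plurality margin of victory is as small as possible. Stoica, Chakraborty, Dey, and Gummadi proved that the decision problem is NP-complete for three alternatives. We show that the optimum is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$. This holds for three alternatives and at most two permitted districts per voter, both without size constraints and with equal district sizes. We also give a polynomial time algorithm with additive error $O(n\log\log n/\log n)$ for any number of alternatives and any size bounds. Assuming that 3-SAT with $M$ clauses has no $2^{O(M^\gamma)}$ time algorithm for any $\gamma<1$, we prove that the best ratio achievable in polynomial time is $n/(\log n)^{1\pm o(1)}$. For two alternatives, we solve the problem exactly in polynomial time under arbitrary size bounds. Finally, for two connected districts, two alternatives, and no size constraints, keeping the current districts has additive error at most $\lceil n/4\rceil$, and achieving error $(1/4-\varepsilon)n$ is NP-hard.

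## 1 Introduction

An authority that draws electoral districts also decides how competitive their elections will be. A representative with a large lead has little to fear from voters who change their minds. A similar concern arises when children are assigned to schools, where a large lead of one demographic group over all others is a sign of segregation. In both settings, a person can be sent only to a few nearby districts, and district sizes must respect legal or physical limits.

Stoica et al. (2019) modeled this task as Fair Districting, which asks for an assignment that minimizes the maximum margin of victory. Their main theorem states that the problem is NP-complete for three alternatives, even without size constraints. They went on to propose greedy heuristics.

NP-completeness leaves two practical questions open. First, an authority would be content with a nearly optimal assignment, so can an efficient algorithm guarantee one? Second, many elections have only two serious contenders but strict population requirements, so is that case tractable? We answer both questions.

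### 1.1 Contribution

All results concern the plurality rule. The *lead* in a district is the difference between its two highest scores.

- We show that, for three alternatives, it is NP-hard to distinguish between two cases: the voters can be split into tied districts of a common size $s$, or every assignment leaves a lead of at least $s/10$ in some district [Theorem 1]. Each voter has at most two permitted districts. This excludes polynomial time approximation within $n^{1-\varepsilon}$ unless P = NP, and within $n/(\log n)^{1+\varepsilon}$ under the weak Exponential Time Hypothesis (weak ETH) of Section 2.3 [Corollary 1].

- We show that Fair Connected Districting is NP-hard to approximate with additive error $(1/4-\varepsilon)n$, even with two alternatives, two districts, maximum degree three, and no size constraints. The constant $1/4$ is optimal in this setting [Theorem 2].

- We give an algorithm for Fair Districting with additive error $r$ and running time $(n/r+1)^{2n/r}$ times a polynomial, for any number of alternatives and districts [Theorem 3]. It yields the polynomial time ratio $O(n\log\log n/\log n)$ [Corollary 2]. So, under weak ETH, the exponent of $\log n$ in the best ratio is determined exactly.

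- For three alternatives and districts of size at most $s$, we come within $s/4+2$ of the optimal lead in polynomial time [Theorem 4]. The gap $s/10$ is therefore optimal up to a constant factor unless P = NP.

- We solve Fair Districting with two alternatives and arbitrary size bounds in polynomial time [Theorem 5].

### 1.2 Related Work

The closest work after Stoica et al. (2019) is that of Boehmer and Koana (2022), who study the problem as fair many-to-one matching. They prove NP-hardness for three alternatives when the bipartite graph of permitted assignments has maximum degree five. Districts in such instances have constant size, so the resulting gap is constant. They also give a polynomial time algorithm for two alternatives when the only size requirement is non-emptiness, and fixed-parameter algorithms for few districts. Javadi and Shokouhi (2024) and Koutecký, Lassota, and Ligthart (2026) obtain parameterized results for a different measure, the difference between the highest and lowest scores. Boehmer, Koana, and Niedermeier (2021) analyze the connected problem on restricted graph classes. These results concern exact solutions, and we know of no earlier study of the approximability of Fair Districting.

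We reuse several ideas. Guessing the winner and runner-up of each district comes from Stoica et al. (2019). Our addition is a lemma that confines the guessing to $n/r$ districts computed in advance. Rounding a fractional assignment by an integral flow is standard, for example in fair clustering (Bercea et al. 2019) and school redistricting (Shibatani and Yamaguchi 2026). Boehmer and Koana (2022) also treat two alternatives through matching, and our gadget adds exact control of district sizes. The graph in Theorem 2 follows the reduction of van 't Hof, Paulusma, and Woeginger (2009) for 2-Disjoint Connected Subgraphs, a problem that Bentert et al. (2024) showed to be hard for maximum degree three. What is new in Theorem 2 is the optimal gap.

## 2 Preliminaries

### 2.1 Voting Setting

There is a set $\mathcal A$ of $m\ge2$ alternatives and a set $\mathcal V$ of $n$ voters, listed individually in the input. Each voter votes for her favorite alternative. The *score* of an alternative in $X\subseteq\mathcal V$ is the number of its voters in $X$. An *$a$-voter* is one who votes for $a$. Logarithms are to base 2.

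### 2.2 Margin of Victory

Let $\operatorname{lead}(X)$ be the highest score in $X$ minus the second highest. It is zero when two alternatives share first place, in which case we call $X$ *tied*. The margin of victory is the least number of votes that must be altered to change the set of winners. For nonempty $X$ it equals
$$\max\{1,\lceil\operatorname{lead}(X)/2\rceil\}.$$
As in Stoica et al. (2019), an empty district has infinite margin. Boehmer and Koana (2022) use the lead itself as the margin. We state our gaps and guarantees for leads, so they apply under either convention.

### 2.3 Problem Definition

**Definition 1 (Fair Districting).** The input consists of the voters and their votes, districts $\mathcal H=\{H_1,\dots,H_k\}$, a nonempty set $\pi(v)\subseteq\mathcal H$ of permitted districts for each voter $v$, a current partition into districts, and size bounds $s_{\min}\le s_{\max}$. A *districting* is a map $\sigma:\mathcal V\to\mathcal H$ with $\sigma(v)\in\pi(v)$ for all $v$. It is *valid* if every district receives between $s_{\min}$ and $s_{\max}$ voters. The goal is a valid districting whose maximum margin of victory is least. The decision version asks whether this margin can be made at most a given $t$.

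Since empty districts are never acceptable, we take $1\le s_{\min}\le s_{\max}\le n$. *No size constraints* means $s_{\min}=1$ and $s_{\max}=n$. A flow computation decides whether a valid districting exists, and we assume that one does. A voter is *fixed* if she has only one permitted district.

In Fair Connected Districting, the input also contains a graph on $\mathcal V$. Validity then additionally requires every district to induce a connected subgraph, and the current partition is assumed valid.

The lead of a districting is the largest lead of its districts. We write $\lambda^*$ for the least lead of a valid districting, so the optimal margin is
$$\mathrm{OPT}=\max\{1,\lceil\lambda^*/2\rceil\}.$$
An algorithm has *ratio* $\alpha$ if it returns a valid districting with maximum margin at most $\alpha\cdot\mathrm{OPT}$. It has *additive error* $r$ if that margin is at most $\mathrm{OPT}+r$. As $\mathrm{OPT}\ge1$, additive error $r$ implies ratio $r+1$.

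Our finer lower bounds use the following assumption.

**Weak ETH.** For no constant $\gamma<1$ can 3-SAT with $M$ clauses be decided in time $2^{O(M^\gamma)}$.

For hypotheses of this kind, see MIT Hardness Group et al. (2026) and Bartlmae (2026). We never assume the stronger statement that 3-SAT requires time $2^{\Omega(M)}$. A 3-CNF clause has exactly three literal occurrences, with repetitions allowed.

## 3 Results: Intractability

We reduce from a symmetric form of satisfiability. A *2-in-4 formula* is a list of clauses with four literal occurrences each. A *solution* makes exactly two occurrences true in every clause. The formula is *balanced* if each variable has equally many positive and negative occurrences. The following lemma adapts the textbook reduction to not-all-equal satisfiability.

**Lemma 1.** *From a 3-CNF formula $\varphi$ with $M$ clauses, one can construct in polynomial time a balanced 2-in-4 formula with $4M$ clauses that has a solution if and only if $\varphi$ is satisfiable.*

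*Proof.* Introduce one global variable $f$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce fresh variables $w,p,q$ and the clauses
$$(\ell_1,\ell_2,w,p),\qquad(\ell_3,\neg w,f,q).$$
Add a copy of each new clause with all literals negated. This balances the formula without changing its solutions. Suitable values of $p$ and $q$ exist exactly when each of the triples $(\ell_1,\ell_2,w)$ and $(\ell_3,\neg w,f)$ contains both a true and a false literal.

Given a satisfying assignment of $\varphi$, this condition is met by making $f$ false and setting $w=\neg(\ell_1\vee\ell_2)$. Conversely, the complement of a solution is a solution, so we may take one with $f$ false. If $\ell_1,\ell_2,\ell_3$ were all false, the first triple would force $w$ to be true, and the second triple would be entirely false. ∎

**Theorem 1.** *Given a 3-CNF formula $\varphi$ with $M$ clauses and a positive multiple $s$ of 8, one can construct, in time polynomial in $M$ and $s$, a Fair Districting instance with three alternatives, $k=24M$ districts, $n=ks$ voters, and $|\pi(v)|\le2$ for all $v$, such that the following hold.*

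1. *Every current district has exactly $s$ voters.*
2. *If $\varphi$ is satisfiable, there is a districting in which every district is tied and has exactly $s$ voters.*
3. *If $\varphi$ is unsatisfiable, every districting has lead at least $s/10$, whatever its district sizes.*

*Proof.* Let $\psi$ be the formula from Lemma 1, with $N=4M$ clauses. Put $L=s/4$ and $\mathcal A=\{a,b,c\}$. Create an *occurrence district* $X_o$ for each of the $4N$ literal occurrences $o$ of $\psi$. Create two *clause districts* $Y_C,Y'_C$ for each clause $C$. Thus $k=6N=24M$.

A *block between two districts* is a set of $L$ voters with the same vote who are permitted in exactly those two districts. The voters are as follows.

- Every district has $2L$ fixed $a$-voters.
- For each variable, arrange its occurrences in a cycle in which positive and negative occurrences alternate. This is possible because $\psi$ is balanced. For each edge $oo'$ of the cycle, add a block of $b$-voters between $X_o$ and $X_{o'}$. A cycle of length two has two parallel edges.
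- For each occurrence $o$ in a clause $C$, add a block of $c$-voters between $X_o$ and $Y_C$, and another between $X_o$ and $Y'_C$.

Each district is incident with exactly four blocks. The current partition splits every block evenly, so each district has $2L+4(L/2)=s$ voters. This proves the first claim and shows that $n=ks$.

In one direction, suppose that $\psi$ has a solution. Give $X_o$ both of its $b$-blocks if $o$ is true, and both of its $c$-blocks if $o$ is false. Each cycle edge has exactly one true endpoint, so every $b$-block is assigned exactly once. Send the remaining $c$-blocks to their clause districts. Each clause has two true occurrences, so each clause district receives two blocks. Every district now has $2L$ votes for $a$ and $2L$ votes for one other alternative. This proves the second claim.

In the other direction, suppose that some districting has lead less than $s/10=2L/5$. An occurrence district can receive at most $2L$ votes for each of $b$ and $c$. Hence $a$ is a winner there, and $b$ or $c$ has score greater than $8L/5$. Call $o$ *marked* if $b$ has score greater than $8L/5$ in $X_o$. If $o$ is unmarked, then $c$ has score greater than $8L/5$ in $X_o$.

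Two consecutive districts on a variable's cycle have access to at most $3L$ $b$-voters in total. Since $16L/5>3L$, consecutive occurrences cannot both be marked. So at most half of each cycle is marked, and there are at most $2N$ marked occurrences.

A clause district has $2L$ votes for $a$ and none for $b$, so it must contain more than $8L/5$ $c$-voters. The six districts associated with a clause share exactly $8L$ $c$-voters. If three occurrences of the clause were unmarked, five of these districts would each contain more than $8L/5$ of them, which is impossible. So every clause has at least two marked occurrences, and there are at least $2N$ in total.

Both bounds are therefore tight. Every clause has exactly two marked occurrences, and marked and unmarked occurrences alternate on every cycle. For each variable, the marked occurrences are thus precisely its positive ones or precisely its negative ones. Making them true gives a solution of $\psi$, so $\varphi$ is satisfiable. ∎

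Taking $s=24$ and $t=1$ recovers the NP-hardness result of Stoica et al. (2019). Letting $s$ grow gives inapproximability.

**Corollary 1.** *Fix $m\ge3$ and $0<\varepsilon<1$. The following hold for Fair Districting with $m$ alternatives and at most two permitted districts per voter, both without size constraints and with $s_{\min}=s_{\max}$.*

- *(a) Unless P = NP, no polynomial time algorithm has ratio $n^{1-\varepsilon}$.*
- *(b) Under weak ETH, no polynomial time algorithm has ratio $n/(\log n)^{1+\varepsilon}$.*
- *(c) Under weak ETH, no algorithm achieves every given additive error $r\ge1$ in time $2^{O((n/r)^{1-\varepsilon})}n^{O(1)}$.*

*Proof.* We may assume that $\varepsilon$ is rational. Apply Theorem 1 and add $m-3$ alternatives for which nobody votes. Under either choice of size bounds, $\mathrm{OPT}=1$ if $\varphi$ is satisfiable, and otherwise
$$\mathrm{OPT}\ge\frac{s}{20}=\frac{n}{480M}.$$
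Any algorithm with ratio below $n/(480M)$ therefore decides $\varphi$.

For (a), take $s=8\lceil(480M)^{1/\varepsilon}\rceil$. Then $n$ is polynomial in $M$ and $n^\varepsilon>480M$.

For (b), take $s=8\cdot2^{\lceil(480M)^{1/(1+\varepsilon)}\rceil}$. Then $(\log n)^{1+\varepsilon}>480M$. The construction and the algorithm together take time $2^{O(M^{1/(1+\varepsilon)})}$.

For (c), take $s=48$ and $r=1$. The returned margin is at most 2 exactly when $\varphi$ is satisfiable. As $n=O(M)$, the running time is $2^{O(M^{1-\varepsilon})}$. ∎

With connectivity, the gap becomes linear in $n$, and we can determine its constant.

**Theorem 2.** *Consider Fair Connected Districting with two alternatives, two districts, and no size constraints.*

- *(a) For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish $\lambda^*=0$ from $\lambda^*\ge n/2-n^\varepsilon$, even on graphs of maximum degree three. Hence achieving additive error $(1/4-\varepsilon)n$ is NP-hard.*
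- *(b) Every valid districting has lead at most $\lambda^*+n/2$. Hence returning the current partition has additive error at most $\lceil n/4\rceil$.*

*Proof.* For (a), let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_N$ and $M$ clauses. By adding tautological clauses, we may assume that both literals of every variable occur. Create vertices $u_i,u'_i$ for each variable, vertices $p_o,q_o,z_o$ for each literal occurrence $o$, and one vertex for each clause. This gives $n_0=2N+10M$ vertices. Add two paths $A$ and $B$ with $L=\lceil(2n_0)^{1/\varepsilon}\rceil$ new vertices each, and the following edges.

- For each literal of $x_i$, with occurrences $o_1,\dots,o_j$, add the *literal path* $u_i,p_{o_1},q_{o_1},\dots,p_{o_j},q_{o_j},u'_i$.
- Join $u'_i$ to $u_{i+1}$ for $i<N$. Join an end of $A$ to $u_1$ and an end of $B$ to $u'_N$.
- Join each $p_o$ to the vertex of its clause and each $q_o$ to $z_o$. Connect all the $z_o$ by a path.

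The maximum degree is three. The vertices of $A$ are fixed in $H_1$. The $z_o$ and the clause vertices are fixed in $H_2$. All other vertices are permitted in both districts.

The vertices of $A$, the $u_i$, and the $p_o$ vote for $a$. The vertices of $B$, the $u'_i$, and the $q_o$ vote for $b$. Of the $4M$ vertices fixed in $H_2$, half vote for each alternative. The current districts are $A$ and its complement, both of which are connected.

In one direction, take a satisfying assignment. Put $A$, $B$, and the paths of all false literals in $H_1$, and put everything else in $H_2$. Then $H_1$ is connected. In $H_2$, the interior of each true literal's path is attached to the path of the $z_o$, and every clause vertex is attached to such an interior. So $H_2$ is connected too. Both districts are tied.

In the other direction, suppose that a valid districting puts a vertex of $B$ in $H_1$. Then $H_1$ contains a path from $A$ to $B$ that avoids all vertices fixed in $H_2$. For each variable, this path traverses one entire literal path. Make that literal false. Since $H_2$ is connected, every clause vertex has a neighbor $p_o$ in $H_2$, and the literal of $o$ must be true. Thus $\varphi$ is satisfiable.

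Consequently, if $\varphi$ is unsatisfiable, then $H_1$ contains all of $A$ and none of $B$. As $n=2L+n_0$, its lead is at least
$$L-n_0=n/2-3n_0/2\ge n/2-n^\varepsilon.$$
The optimal margin is thus either 1 or at least $n/4-n^\varepsilon/2$. For large $n$, these values differ by more than $(1/4-\varepsilon)n$.

For (b), let $n_a,n_b$ be the total scores. Summing over the two districts of an optimal districting gives $|n_a-n_b|\le2\lambda^*$. The lead of any set of voters is at most $\max\{n_a,n_b\}\le n/2+\lambda^*$. ∎

## 4 Results: Algorithms

We return to Fair Districting. All algorithms in this section satisfy the mobility and size constraints exactly.

A *fractional districting* consists of numbers $z_{v,i}\ge0$, for $H_i\in\pi(v)$, such that $\sum_i z_{v,i}=1$ for every voter and
$$s_{\min}\le y_i:=\sum_v z_{v,i}\le s_{\max}$$
for every district. Let $y_{a,i}$ be the sum of $z_{v,i}$ over all $a$-voters.

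**Lemma 2.** *Given a rational fractional districting, one can find in polynomial time a valid districting in which each alternative $a$ has score $\lfloor y_{a,i}\rfloor$ or $\lceil y_{a,i}\rceil$ in each district $H_i$.*

*Proof.* Build a network in which every voter supplies one unit of flow. An $a$-voter $v$ has an arc to a node $(a,i)$ for each $H_i\in\pi(v)$. The node $(a,i)$ has an arc to $H_i$ with lower and upper bounds $\lfloor y_{a,i}\rfloor$ and $\lceil y_{a,i}\rceil$. Finally, $H_i$ has an arc to the sink with bounds $s_{\min}$ and $s_{\max}$.

The fractional districting defines a feasible flow. All bounds are integers, so an integral feasible flow exists and can be found in polynomial time. It describes the required districting. ∎

At most $n/r$ districts can have more than $r$ voters. Guessing them could cost $k^{n/r}$ time, which is too much for our purpose. The next lemma removes the need to guess.

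**Lemma 3.** *For every integer $r\ge1$, one can compute in polynomial time a set $D$ of at most $n/r$ districts with the following property. For every valid districting $\sigma_0$, there is a valid districting that gives each district in $D$ the same voters as $\sigma_0$ and gives every other district at most $r$ voters.*

*Proof.* If $r<s_{\min}$, then $k\le n/r$ and we take $D=\mathcal H$. Assume that $r\ge s_{\min}$.

By maximum flow, find a partial assignment $\beta$ of as many voters as possible to permitted districts, with at most $r$ voters per district. Let $D$ be the smallest set of districts such that $\pi(v)\subseteq D$ whenever $v$ is unassigned or $\beta(v)\in D$. Every district in $D$ is reachable from an unassigned voter by an alternating path. It therefore has exactly $r$ voters under $\beta$, since otherwise $\beta$ could be enlarged. Hence $|D|\le n/r$.

Among the valid districtings that give each district in $D$ the same voters as $\sigma_0$, choose $\sigma$ to agree with $\beta$ on as many voters as possible. Let $W$ be the set of voters that $\sigma$ places outside $D$. For $v\in W$ we have $\pi(v)\not\subseteq D$, so $\beta(v)$ is defined and lies outside $D$.

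Form a directed multigraph on $\mathcal H\setminus D$ with an arc from $\sigma(v)$ to $\beta(v)$ for each $v\in W$ on which the two maps differ. The out-degree of a district $H$ minus its in-degree is
$$d(H)=|\sigma^{-1}(H)|-|\beta^{-1}(H)\cap W|.$$

Suppose that $|\sigma^{-1}(H)|>r$ for some $H\notin D$. Then $d(H)>0$. No arc leaves the set of districts reachable from $H$, so $d$ has nonpositive sum on this set. Some reachable $H'$ thus has $d(H')<0$, and hence $|\sigma^{-1}(H')|<r$.

Take a simple path from $H$ to $H'$, and move the voter of each arc to her district under $\beta$. Only the sizes of $H$ and $H'$ change. The district $H$ retains at least $r\ge s_{\min}$ voters. The district $H'$ ends with at most $r$ voters, and $r<|\sigma^{-1}(H)|\le s_{\max}$. The new districting is valid, is unchanged on $D$, and agrees with $\beta$ on more voters. This contradicts the choice of $\sigma$. ∎

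**Theorem 3.** *Let $1\le r\le n$ be an integer and let $h=\min\{m,n/r\}$. For every instance of Fair Districting, a valid districting with lead at most $\lambda^*+r$ can be computed in time $(h+1)^{2n/r}\operatorname{poly}(m,n)$. Its maximum margin of victory is at most $\mathrm{OPT}+\lceil r/2\rceil$.*

*Proof.* Compute $D$ by Lemma 3. Call an alternative *large* if more than $r$ voters vote for it in total. There are at most $h$ large alternatives.

Enumerate every $\lambda\in\{0,\dots,n\}$ and every way of labeling some of the districts in $D$ with an ordered pair of distinct large alternatives. There are at most $(h^2+1)^{n/r}\le(h+1)^{2n/r}$ labelings. For each choice, use linear programming to search for a fractional districting that satisfies, for all $a\in\mathcal A$,
$$
\begin{aligned}
&y_{a,i}\le y_{w,i}\le y_{u,i}+\lambda &&\text{if }H_i\text{ has label }(w,u),\\
&y_{a,i}\le\lambda+r &&\text{if }H_i\text{ is unlabeled}.
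\end{aligned}
$$
Round each solution found by Lemma 2, and return the resulting districting of least lead.

We first show that rounding a solution for $\lambda$ gives lead at most $\lambda+r$. In an unlabeled district, every score remains at most the integer $\lambda+r$. In a district labeled $(w,u)$, every score is less than $y_{w,i}+1$, while both $w$ and $u$ have score greater than $y_{u,i}-1$. The lead there is less than $\lambda+2$. Being an integer, it is at most $\lambda+1\le\lambda+r$.

It remains to show that some program with $\lambda=\lambda^*$ is feasible. Apply Lemma 3 to a valid districting of lead $\lambda^*$, and consider the districting that results. Districts outside $D$ have at most $r$ voters, so they satisfy the unlabeled constraints. Each district in $D$ has lead at most $\lambda^*$. If its second highest score is at most $r$, it satisfies the unlabeled constraints too. Otherwise its winner and runner-up are both large, and it satisfies the constraints for that pair. ∎

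**Corollary 2.** *Fair Districting has a polynomial time algorithm whose additive error and ratio are $O(n\log\log n/\log n)$. For fixed $m$, the bound improves to $O(n/\log n)$.*

*Proof.* For $n\ge4$, take $r=\lceil n\log\log n/\log n\rceil$ in general and $r=\lceil n/\log n\rceil$ for fixed $m$. In both cases $(n/r)\log(h+1)=O(\log n)$, so the algorithm of Theorem 3 runs in polynomial time. ∎

Under weak ETH, Corollary 1 shows that neither the exponent of $\log n$ in Corollary 2 nor the exponent of $n/r$ in the running time $2^{(n/r)^{1+o(1)}}\operatorname{poly}(m,n)$ can be improved. Theorem 3 also separates the two districting problems. For every fixed $\varepsilon>0$, Fair Districting admits additive error $\varepsilon n$ in polynomial time. By Theorem 2, the connected problem does not for any $\varepsilon<1/4$, unless P = NP.

We next bound the error in terms of the district size.

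**Theorem 4.** *For every instance of Fair Districting, one can compute in polynomial time a valid districting with lead less than*
$$\lambda^*+\frac{m-2}{2(m-1)}\,s_{\max}+2.$$
*For three alternatives, this bound is $\lambda^*+s_{\max}/4+2$.*

*Proof.* By linear programming, find the least $\lambda\ge0$ for which some fractional districting satisfies $2y_{a,i}\le y_i+\lambda$ for all $a$ and $i$. In a district of lead at most $\lambda^*$, no score exceeds the sum of the others by more than $\lambda^*$. Hence $\lambda\le\lambda^*$.

Let $y'\ge y''$ be the two largest fractional scores in $H_i$. Then $y''\ge(y_i-y')/(m-1)$, and so
$$y'-y''\le\frac{my'-y_i}{m-1}\le\frac{(m-2)y_i+m\lambda}{2(m-1)}\le\frac{m-2}{2(m-1)}\,s_{\max}+\lambda^*.$$
After rounding by Lemma 2, every score is below $y'+1$ and at least two scores are above $y''-1$. The lead is therefore less than $y'-y''+2$. ∎

For two alternatives, Theorem 4 misses the optimal lead by at most one. The remaining obstacle is parity, which we handle by non-bipartite matching.

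**Theorem 5.** *With two alternatives and arbitrary size bounds, a valid districting of lead $\lambda^*$ can be computed in polynomial time. In particular, Fair Districting with two alternatives is in P.*

*Proof.* Write $p=s_{\min}$ and $q=s_{\max}$. For each $\ell\in\{0,\dots,n\}$, we find a valid districting with lead at most $\ell$ if one exists. Assume first that $\ell\ge1$.

*Splitting a district.* Put $w=\min\{q,\ell-1\}$, with one exception: if $p=q$ and $q-(\ell-1)$ is positive and odd, put $w=\ell$. Define
$$e_0=\max\{p-w,0\},\qquad e_1=q-w.$$
Then $0\le e_0\le e_1$. The exception ensures that $e_0$ and $e_1$ are never the same odd number.

We claim that a set $X$ satisfies $p\le|X|\le q$ and $\operatorname{lead}(X)\le\ell$ if and only if it can be partitioned into sets $X_1,X_2$ with
$$\min\{p,w\}\le|X_1|\le w \tag{1}$$
and
$$e_0\le|X_2|\le e_1,\qquad\operatorname{lead}(X_2)\le1. \tag{2}$$

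Given such a partition, the size bounds follow by addition. Also, $\operatorname{lead}(X)\le w+\operatorname{lead}(X_2)\le\ell$. In the exceptional case, the last inequality holds because $|X_2|=q-\ell$ is even, so $X_2$ is tied.

Conversely, if $|X|\le w$, then $e_0=0$ and we take $X_1=X$. Otherwise $q>w$, so $w\ge\ell-1$. Form $X_1$ by removing $w$ voters from $X$ one at a time, always from an alternative of currently highest score. Each removal lowers a positive lead by one or turns a tie into lead one. The remainder thus has lead at most $\max\{\ell-w,1\}=1$, and its size lies in $[e_0,e_1]$. This proves the claim.

*The gadget.* We build a graph whose vertices are either *mandatory* or *optional*. Every voter is a mandatory vertex. For each district, call the voters permitted there *eligible*, and add the following vertices. Here $j_0=\lceil e_0/2\rceil$ and $j_1=\lfloor e_1/2\rfloor$, so that $j_0\le j_1$.

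- Add $w$ *free seats* adjacent to all eligible voters. Exactly $\min\{p,w\}$ of them are mandatory.
- Add $j_1$ pairs of mandatory seats. In each pair, one seat is adjacent to the eligible $a$-voters and the other to the eligible $b$-voters. The first $j_0$ pairs are *rigid*. The others are *flexible*, and the two seats of a flexible pair are joined by an edge.
- Add one optional vertex $z$ adjacent to all seats of flexible pairs. If $e_0$ is odd, join it also to all seats of rigid pairs. If $e_1$ is odd, join it also to all eligible voters.

Consider matchings that cover the mandatory vertices of this gadget. The free seats can take precisely the sets $X_1$ of eligible voters that satisfy (1). We show that the pairs and $z$ can take precisely the sets $X_2$ of eligible voters that satisfy (2).

In one direction, let $j$ be the number of pairs whose two seats are not matched to each other. Then $j_0\le j\le j_1$, and there are three cases.

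- If $z$ is unmatched, then $X_2$ is tied and has size $2j\in[e_0,e_1]$.
- If $z$ is matched to a voter, then $X_2$ has lead one and size $2j+1$. Here $e_1$ is odd, so $e_0\le2j+1\le e_1$.
- If $z$ is matched to a seat, then $X_2$ has lead one and size $2j-1\le e_1$. Either that seat is in a flexible pair, so $j\ge j_0+1$, or $e_0=2j_0-1$. In both cases $2j-1\ge e_0$.

In the other direction, let $X_2$ satisfy (2) and put $e=|X_2|$.

- If $e$ is even, seat its voters in the first $e/2$ pairs.
- If $e=e_1$ is odd, use all $j_1$ pairs and match the remaining voter to $z$.
- If $e<e_1$ is odd, use the first $j=(e+1)/2\le j_1$ pairs, leaving one seat of pair $j$ vacant. Match that seat to $z$. The edge exists if $j>j_0$. If $j=j_0$, then $e_0\le2j_0-1$ forces $e_0$ to be odd, so the edge exists again.

In each case the unused pairs are flexible, and we match their seats to each other.

It follows that the whole graph has a matching covering all mandatory vertices if and only if there is a valid districting with lead at most $\ell$. Give each edge a weight equal to its number of mandatory endpoints. A maximum weight matching covers as many mandatory vertices as possible, and it can be found in polynomial time (Edmonds 1965).

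Finally, for $\ell=0$, omit the free seats and $z$, and use $j_0=\lceil p/2\rceil$ and $j_1=\lfloor q/2\rfloor$. If $j_0>j_1$, no tied district has a permitted size. Otherwise the gadget takes exactly the tied sets of eligible voters with size in $[p,q]$. ∎

## 5 Conclusion and Future Directions

Fair Districting is solvable in polynomial time for two alternatives under any size bounds, and it is NP-hard to approximate within $n^{1-\varepsilon}$ for three or more. Under weak ETH, the best polynomial time ratio in the hard case is $n/(\log n)^{1\pm o(1)}$. These are worst-case statements, and they are consistent with heuristics performing well on particular data sets.

We leave three questions open. (i) For three alternatives and districts of size $s$, the best additive guarantee on the lead lies between $s/10$ and $s/4+2$ unless P = NP. What is the right constant? (ii) Can the factor $\log\log n$ in Corollary 2 be removed when the number of alternatives is unbounded? (iii) Are substantially better guarantees possible when the permitted moves come from a planar map?

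## References

Bartlmae, S. 2026. Inapproximability of Euclidean Steiner tree. arXiv:2611.24611.

Bentert, M.; Fomin, F. V.; Hauser, F.; and Saurabh, S. 2024. The parameterized complexity landscape of Two-Sets Cut-Uncut. arXiv:2408.13543.

Bercea, I. O.; Groß, M.; Khuller, S.; Kumar, A.; Rösner, C.; Schmidt, D. R.; and Schmidt, M. 2019. On the cost of essentially fair clusterings. In *APPROX/RANDOM*.

Boehmer, N., and Koana, T. 2022. The complexity of finding fair many-to-one matchings. In *ICALP*, 27:1–27:18. arXiv:2206.06988.

Boehmer, N.; Koana, T.; and Niedermeier, R. 2021. A refined complexity analysis of fair districting over graphs. arXiv:2102.11864.

Edmonds, J. 1965. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B:125–130.

Javadi, R., and Shokouhi, H. 2024. Parameterized complexity of fair many-to-one matchings. arXiv:2411.18367.

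Koutecký, M.; Lassota, A.; and Ligthart, K. 2026. 4-block integer programming is in FPT. arXiv:2609.26746.

MIT Hardness Group; Brunner, J.; Demaine, E. D.; Frei, F.; Gomez, T.; Hecher, M.; Li, J.; and Lynch, J. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Shibatani, D., and Yamaguchi, Y. 2026. Envy-free school redistricting between two groups. arXiv:2603.19701.

Stoica, A.-A.; Chakraborty, A.; Dey, P.; and Gummadi, K. P. 2019. Minimizing margin of victory for fair political and educational districting. arXiv:1909.05583.

van 't Hof, P.; Paulusma, D.; and Woeginger, G. J. 2009. Partitioning graphs into connected parts. *Theoretical Computer Science* 410(47–49):4834–4843.
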